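# The Price of Expected Lengths: Sharp Value Bounds for Option Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

**High-level motivation:** An option runs for a random number of steps, and exact discounted planning depends on the joint law of that number and the state where the option ends. The expected-length model keeps only the mean length $\kappa$ and discounts the future by $\gamma^\kappa$. This is most attractive over long horizons, which is where its existing guarantees are weakest.

**Problem statement:** We ask how far the value $V_\kappa$ under this model, or the value $V_{\hat\kappa}$ under estimated lengths, can be from the true value $V$. Write $\lambda=\ln(1/\gamma)$, and let $\rho$ be the largest variance-to-mean ratio of an option's length. We prove, for every $\gamma$ and every policy over options,

$$\frac{|V-V_\kappa|}{\mathrm{VMAX}}\le\min\left\{\frac{\sqrt\pi}{4}\sqrt{\lambda\rho},\ \ \sqrt{\frac{\lambda\rho}{8}}+\frac{\lambda(h-1)}4,\ \ \frac{\lambda(h-1)|\mathcal S|}{4}\right\}+\frac{\lambda\rho}{2}.\tag{1}$$

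Here $h$ bounds the lengths. The first entry needs no such bound. Estimating lengths to relative accuracy $\eta$ adds at most $\eta/(1-\eta)$.

Each of the constants $\sqrt\pi/4$, $1/\sqrt8$, $1/4$ (in the third entry) and $1/2$ is best possible. The order of the bound is also optimal among all methods that know the law of the length and the law of the endpoint only separately.

**Bounding the error.** The closest earlier results are these:

- *The expected-length model.* Winder and Abel [1, Theorem 4.6] state the one-sided bound
$$V-V_{\hat\kappa}\le\gamma^\kappa|\mathcal S|\,\mathrm{VMAX}\left((h-\kappa)e^{-\kappa\beta_{\min}}+1-\gamma^\varepsilon\right),$$
where $\beta_{\min}$ is the least termination probability and $|\hat\kappa-\kappa|\le\varepsilon$. Since $\kappa\beta_{\min}\le1$, this is at least $\mathrm{VMAX}$ once $\gamma^\kappa|\mathcal S|(h-\kappa)\ge e$. In contrast, (1) tends to zero as $\gamma\to1$, uniformly in $|\mathcal S|$.
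- *Its published form.* Abel, Winder, desJardins and Littman [2] bound the difference between the two transition models and deduce a value bound for stochastic shortest path problems. That bound does not vanish as $\gamma\to1$ either. Ours covers goal-reaching tasks as well as general rewards.
- *One-step comparisons.* Lobel and Parr [3] give the optimal simulation lemma, and Wang et al. [4, Proposition A.8] compare single backups. Here the rows of the two models differ by order $\lambda$ and the horizon has order $1/\lambda$. These tools therefore leave an error equal to a constant fraction of $\mathrm{VMAX}$.
- *Relative perturbations.* Markov chains and stochastic games are stable under small relative changes of their transition probabilities, with a loss linear in the number of states [5, 6, 7]. We borrow this idea for the third entry of (1). Our additions are its application to option models and the optimal constant.

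## 2 The Multi-Time Model and Its Approximations

Let $\mathcal O$ be a finite set of options and $\mathcal S$ the finite set of states at which they start or end. Let $\gamma\in(0,1)$. Rewards lie in $[0,\mathrm{RMAX}]$, and $\mathrm{VMAX}=\mathrm{RMAX}/(1-\gamma)$.

Running $o$ from $s$ produces an integer length $k\ge1$ of finite variance, an endpoint $s'\sim P(\cdot\mid s,o)$, and rewards $r_1,\dots,r_k$. Define

$$\kappa(s,o)=\mathbb E[k\mid s,o],\qquad \ell(s,o,s')=\mathbb E[k\mid s,o,s'],\qquad R(s,o)=\mathbb E\Big[\sum_{j=1}^k\gamma^{j-1}r_j\Bigm| s,o\Big].$$

**Definition 1** (Option models). *The multi-time model [8] is $T_\gamma(s,o,y)=\mathbb E[\gamma^k\mathbf 1\{s'=y\}\mid s,o]$. Its approximations are defined entrywise by*
$$T_\kappa=\gamma^{\kappa}P,\qquad T_{\hat\kappa}=\gamma^{\hat\kappa}P,\qquad T_\ell=\gamma^{\ell}P.$$

A policy $\pi_o:\mathcal S\to\mathcal O$ turns each model into a matrix $T$, with value $(I-T)^{-1}R$. We call the four values $V,V_\kappa,V_{\hat\kappa},V_\ell$ and usually suppress the policy. The symbol $\pi$ without a subscript is the number $3.14\ldots$

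All four models share $R$, as in the proofs of [1]. Corollary 3.8 treats the variant that also discounts the reward by the expected length.

A *goal-reaching* task has an absorbing goal at which options terminate. A one-step option at the goal pays $\mathrm{RMAX}$, and nothing else pays. In such a task $V/\mathrm{VMAX}$ is the discounted probability of reaching the goal.

### 2.1 Basic Comparisons

In all proofs we scale rewards so that $\mathrm{VMAX}=1$. By Jensen's inequality, $T_\ell\le T_\gamma$ entrywise and $\gamma^\kappa\le\mathbb E\gamma^\ell\le\mathbb E\gamma^k$. Hence

$$0\le R\le1-\mathbb E\gamma^k\le1-\mathbb E\gamma^\ell\le1-\gamma^\kappa,\qquad V_\ell\le V.\tag{2}$$

For nonnegative matrices $T,T'$ with row sums below one, the inverse $(I-T)^{-1}$ is nonnegative. This gives the first of two facts, and the second is the resolvent identity:

$$f\le c(\mathbf 1-T\mathbf 1)\ \Longrightarrow\ (I-T)^{-1}f\le c\mathbf 1,\tag{3}$$

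$$V_T-V_{T'}=(I-T)^{-1}(T-T')V_{T'}.\tag{4}$$

By (2) and (3), the values $V$, $V_\ell$ and $V_\kappa$ lie in $[0,1]$.

## 3 Main Idea: Timing Errors Cancel

Along a trajectory, elapsed time minus the sum of the expected lengths is a martingale. Its increments largely cancel, and a one-step comparison cannot see this. We therefore compare whole trajectories.

**Definition 2** (Dispersion and spread). *With maxima over available pairs $(s,o)$, and over endpoints $y,y'$ of positive probability, let*

$$\rho=\max\frac{\mathrm{Var}(k\mid s,o)}{\kappa(s,o)},\qquad\rho_e=\max\frac{\mathrm{Var}(\ell(s,o,s')\mid s,o)}{\kappa(s,o)},\qquad w=\max|\ell(s,o,y)-\ell(s,o,y')|.$$

The quantities $\rho_e$ and $w$ measure only the variation in length that the endpoint reveals. Always $\rho_e\le\rho$. If $k\le h$, then $\mathbb E[(k-1)(h-k)]\ge0$ gives $\mathrm{Var}(k)\le(\kappa-1)(h-\kappa)$, and so

$$w\le h-1,\qquad\rho\le(\sqrt h-1)^2\le h-1.\tag{5}$$

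### 3.1 Theory Results

The results fall into three groups.

1. **Learning $\kappa$.** Lemma 3.1 gives a sample size for relative accuracy.
2. **Bounding value.**
   - Lemmas 3.2–3.4 give three bounds on $V_\kappa-V$.
   - Lemma 3.5 transfers them to $V-V_\kappa$.
   - Lemma 3.6 bounds $V_\kappa-V_{\hat\kappa}$.
   - Theorem 3.7, the main theorem, bounds $V-V_{\hat\kappa}$ on both sides.
3. **Matching lower bounds.** Theorem 3.9 shows that the constants are optimal. Theorem 3.10 shows that the order is optimal for every method using the same information.

### 3.2 Result: Estimating κ

This step is standard. Let $\hat\kappa(s,o)$ be the mean length over $m(s,o)$ independent runs.

**Lemma 3.1.** *Suppose $k\le h$, and let $\eta,\delta\in(0,1)$. If every pair satisfies*
$$m(s,o)\,\kappa(s,o)\ge\Big(\frac{2\rho}{\eta^2}+\frac{2h}{3\eta}\Big)\ln\frac{2|\mathcal S||\mathcal O|}{\delta},$$
*then with probability at least $1-\delta$, every pair satisfies $|\hat\kappa-\kappa|\le\eta\kappa$.*

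*Proof.* Bernstein's inequality bounds the failure probability for one pair by
$$2\exp\Big(-\frac{m\eta^2\kappa^2}{2\rho\kappa+2h\eta\kappa/3}\Big)\le\frac{\delta}{|\mathcal S||\mathcal O|}.$$
Sum over the pairs. □

### 3.3 Results: Bounding Value

**Lemma 3.2.** *For every policy and state, $V_\kappa-V\le\frac{\sqrt\pi}{4}\sqrt{\lambda\rho_e}\,\mathrm{VMAX}$.*

*Proof.* Let $s_0,s_1,\dots$ be the Markov chain of endpoints, and let $\mathcal F_n=\sigma(s_0,\dots,s_n)$. Put

$$A_n=\sum_{i<n}\kappa(s_i),\qquad M_n=\sum_{i<n}\big(\ell(s_i,s_{i+1})-\kappa(s_i)\big).$$

Then $M_n$ is a martingale and $M_n^2-\rho_eA_n$ is a supermartingale. Expanding the two inverses as geometric series gives

$$V_\kappa(s_0)=\mathbb E\sum_n\gamma^{A_n}R(s_n),\qquad V_\ell(s_0)=\mathbb E\sum_n\gamma^{A_n+M_n}R(s_n).$$

From (2) and $1-\gamma^x\le\lambda x^+$, we obtain

$$V_\kappa(s_0)-V(s_0)\le\lambda\,\mathbb E\sum_{n\ge0}M_n^+\big(\gamma^{A_n}-\gamma^{A_{n+1}}\big).\tag{6}$$

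For $t\ge0$, let $N(t)$ be the index $n$ with $A_n\le t<A_{n+1}$. This is a stopping time, because $A_{n+1}$ is $\mathcal F_n$-measurable. It is at most $t$, because $\kappa\ge1$. Optional stopping gives

$$\mathbb EM_{N(t)}=0,\qquad\mathbb EM_{N(t)}^2\le\rho_e\,\mathbb EA_{N(t)}\le\rho_et.$$

Hence $\mathbb EM_{N(t)}^+=\frac12\mathbb E|M_{N(t)}|\le\frac12\sqrt{\rho_et}$.

The sum in (6) equals $\int_0^\infty\lambda e^{-\lambda t}M_{N(t)}^+\,dt$. By Tonelli's theorem, the right side of (6) is at most

$$\frac{\lambda\sqrt{\rho_e}}2\int_0^\infty\lambda e^{-\lambda t}\sqrt t\,dt=\frac{\sqrt\pi}4\sqrt{\lambda\rho_e}.\qquad\square$$

When the increments of $M$ are small, the constant improves. The next proof adapts the potential function for two-expert prediction with a geometric horizon [9, 10].

**Lemma 3.3.** *For every policy and state, $V_\kappa-V\le\big(\sqrt{\lambda\rho_e/8}+\lambda w/4\big)\mathrm{VMAX}$.*

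*Proof.* If $w=0$, then $M\equiv0$ and (6) suffices. Otherwise set

$$b=\sqrt{\frac{\rho_e}{2\lambda}}+\frac w2,\qquad u(x)=x^++\frac b2e^{-|x|/b}.$$

The function $u$ is nonnegative and twice continuously differentiable, with $u''(x)=e^{-|x|/b}/(2b)$. Thus $u(x)-x^+=b^2u''(x)$, and $u''(x+y)\le e^{w/b}u''(x)$ whenever $|y|\le w$. Also $be^{-w/(2b)}\ge b-w/2$, and squaring gives $\frac12\rho_ee^{w/b}\le\lambda b^2$.

Condition on $\mathcal F_n$, and write $x=M_n$, $\kappa=\kappa(s_n)$ and $g=\gamma^\kappa$. The next increment of $M$ has mean zero, variance at most $\rho_e\kappa$, and absolute value at most $w$. By Taylor's theorem,

$$\mathbb E[u(M_{n+1})\mid\mathcal F_n]-u(x)\le\tfrac12\rho_e\kappa e^{w/b}u''(x)\le\lambda\kappa\,\big(u(x)-x^+\big).$$

Multiply by $g$ and use $g\lambda\kappa\le1-g$ to get

$$(1-g)M_n^+\le u(M_n)-g\,\mathbb E[u(M_{n+1})\mid\mathcal F_n].$$

Now multiply by $\gamma^{A_n}$, take expectations and sum over $n$. The right side telescopes, so the expectation in (6) is at most $u(0)=b/2$. Finally, $\lambda b/2=\sqrt{\lambda\rho_e/8}+\lambda w/4$. □

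The third bound uses the harmonic tree formula [11, Eq. (1.9)], which we recall. Let $Q$ be a Markov chain on $\mathcal S\cup\{\oplus,\ominus\}$ that is almost surely absorbed at $\oplus$ or $\ominus$. A *forest* is a map $f:\mathcal S\to\mathcal S\cup\{\oplus,\ominus\}$ with no cycles or fixed points. Its weight is $\prod_{x\in\mathcal S}Q(x,f(x))$. Let $F_z$ be the total weight of the forests in which iterating $f$ leads from $s$ to $z$. Then

$$\Pr\nolimits_s(\text{absorption at }\oplus)=\frac{F_\oplus}{F_\oplus+F_\ominus}.\tag{7}$$

**Lemma 3.4.** *For every policy and state, $V_\kappa-V\le\tanh(\lambda w|\mathcal S|/4)\,\mathrm{VMAX}$.*

*Proof.* Let $g=T_\ell\mathbf 1$. Define two chains by

$$Q(x,y)=\gamma^{\ell(x,y)}P(x,y),\qquad\bar Q(x,y)=g(x)P(x,y)\qquad(x,y\in\mathcal S).$$

Both move from $x$ to $\oplus$ with probability $R(x)$, and to $\ominus$ with probability $1-g(x)-R(x)$. The latter is nonnegative by (2).

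From $s$, the chain $Q$ is absorbed at $\oplus$ with probability $V_\ell(s)$. Call the corresponding probability for $\bar Q$ by the name $v$. Since $g\ge\gamma^\kappa$, we have $v\ge V_\kappa(s)$.

Let $a_x=\min_y\gamma^{\ell(x,y)}/g(x)$, where $y$ ranges over possible endpoints. Every ratio $\gamma^{\ell(x,y)}/g(x)$ lies in $[a_x,a_xe^{\lambda w}]$. So does $1$, which is the $P$-average of these ratios. Therefore

$$a_x\bar Q(x,z)\le Q(x,z)\le a_xe^{\lambda w}\bar Q(x,z)\qquad\text{for all }z\in\mathcal S\cup\{\oplus,\ominus\}.$$

A forest uses exactly one entry from each row. With $a=\prod_xa_x$ and $q=e^{\lambda w|\mathcal S|}$, it follows that $F_\oplus\ge a\bar F_\oplus$ and $F_\ominus\le aq\bar F_\ominus$. By (2) and (7),

$$V(s)\ge V_\ell(s)\ge\frac{v}{v+q(1-v)}.$$

If $v\in\{0,1\}$, this gives $V(s)\ge V_\kappa(s)$. Otherwise the Cauchy–Schwarz inequality gives

$$V_\kappa(s)-V(s)\le v-\frac v{v+q(1-v)}=\frac{q-1}{\frac1{1-v}+\frac qv}\le\frac{q-1}{(1+\sqrt q)^2}=\tanh\frac{\lambda w|\mathcal S|}4.\qquad\square$$

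To bound the error in the other direction, we reflect the rewards.

**Lemma 3.5.** *Let $V'$ and $V'_\kappa$ be the values after each reward $r$ is replaced by $\mathrm{RMAX}-r$. Then*
$$V-V_\kappa=(V'_\kappa-V')+J,\qquad\text{where }0\le J\le\tfrac12\lambda\rho\,\mathrm{VMAX}.$$

*Proof.* The new reward vector is $\mathbf 1-T_\gamma\mathbf 1-R$. Put $J=(I-T_\kappa)^{-1}(T_\gamma-T_\kappa)\mathbf 1$, which is nonnegative by (2). Then $V'=\mathbf 1-V$ and $V'_\kappa=\mathbf 1-J-V_\kappa$. This proves the identity.

By Taylor's formula,

$$\gamma^k=\gamma^\kappa-\lambda\gamma^\kappa(k-\kappa)+\lambda^2(k-\kappa)^2\int_0^1t\,e^{-\lambda(t\kappa+(1-t)k)}\,dt.$$

Since $k\ge0$, the integral is at most $\int_0^1te^{-\lambda\kappa t}dt$. The factor $t$ increases and the exponential decreases, so this is at most $\frac12\int_0^1e^{-\lambda\kappa t}dt=(1-\gamma^\kappa)/(2\lambda\kappa)$. Taking expectations gives

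$$\mathbb E\gamma^k-\gamma^\kappa\le\tfrac12\lambda\rho\,(1-\gamma^\kappa).\tag{8}$$

Now (3) gives $J\le\lambda\rho/2$. □

**Lemma 3.6.** *If $|\hat\kappa-\kappa|\le\eta\kappa$ for all pairs, with $\eta<1$, then*
$$-\frac\eta{1-\eta}\le\frac{V_\kappa-V_{\hat\kappa}}{\mathrm{VMAX}}\le\frac\eta{1+\eta}.$$

*Proof.* Rewards are nonnegative, so $V_{(1+\eta)\kappa}\le V_{\hat\kappa}\le V_{(1-\eta)\kappa}$.

The function $x\mapsto1-\gamma^x$ is concave and vanishes at zero. Hence, for $c>0$, the ratio $(1-\gamma^\kappa)/(1-\gamma^{c\kappa})$ lies between $1$ and $1/c$. Equivalently,

$$|\gamma^{c\kappa}-\gamma^\kappa|\le|1-1/c|\,(1-\gamma^{c\kappa}).$$

Apply (4) with $T=T_{c\kappa}$ and $T'=T_\kappa$. Using $0\le V_\kappa\le1$ and (3), we get $|V_{c\kappa}-V_\kappa|\le|1-1/c|$. Take $c=1\pm\eta$. □

**Theorem 3.7** (Main theorem). *Let*

$$B=\min\left\{\frac{\sqrt\pi}4\sqrt{\lambda\rho_e},\ \ \sqrt{\frac{\lambda\rho_e}8}+\frac{\lambda w}4,\ \ \tanh\frac{\lambda w|\mathcal S|}4\right\}.$$

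*If $|\hat\kappa-\kappa|\le\eta\kappa$ for all pairs, with $0\le\eta<1$, then for all policies $\pi_o$ and states $s$,*

$$-B-\frac\eta{1-\eta}\ \le\ \frac{V^{\pi_o}(s)-V^{\pi_o}_{\hat\kappa}(s)}{\mathrm{VMAX}}\ \le\ B+\frac{\lambda\rho}2+\frac\eta{1+\eta}.\tag{9}$$

*Under the hypotheses of Lemma 3.1, this holds with probability at least $1-\delta$, simultaneously for all policies and states.*

*Proof.* Lemmas 3.2–3.4 give $V_\kappa-V\le B$. The number $B$ does not depend on the rewards, so they also give $V'_\kappa-V'\le B$. Lemma 3.5 then gives $V-V_\kappa\le B+\lambda\rho/2$. Add the bounds of Lemma 3.6. □

Taking $\eta=0$ and using (5) yields (1). Since $\lambda\le(1-\gamma)/\gamma$, we also get

$$|V-V_\kappa|\le\frac{(h-1)(|\mathcal S|+2)}{4\gamma}\,\mathrm{RMAX}.$$

So the absolute error stays bounded as $\gamma\to1$, although the values themselves may diverge.

**Corollary 3.8.** *Under the hypothesis of Theorem 3.7, the following hold.*

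*(a) Planning. A policy that is optimal for $T_{\hat\kappa}$ loses at most $\big(2B+\frac{\lambda\rho}2+\frac{2\eta}{1-\eta^2}\big)\mathrm{VMAX}$ against the best policy over options.*

*(b) One mean length per endpoint. $0\le V-V_\ell\le\frac12\lambda\rho\,\mathrm{VMAX}$.*

*(c) Length-discounted rewards. Suppose $k,\hat\kappa\in[1,h]$. Let $\tilde V$ be the value under $T_{\hat\kappa}$ with reward $\tilde R=\gamma^{\hat\kappa-1}\mathbb E\sum_{j\le k}r_j$. Then*
$$|\tilde V-V_{\hat\kappa}|\le\frac{(h-1)\,\mathrm{RMAX}}{\gamma(1-\eta)}.$$

Together with (9), part (c) supplies the bound requested in [1, Section 2.2].

*Proof.* (a) Apply the upper bound in (9) to the best policy and the lower bound to the planner's policy. The planner's policy has the larger value under $T_{\hat\kappa}$, so the loss is at most the sum of the two error terms.

(b) The lower bound is in (2). Put $\theta=\lambda\rho/2$. We may assume $\theta<1$, since $V\le1$. By (8) and (2),
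$$1-\mathbb E\gamma^k\ge(1-\theta)(1-\gamma^\kappa)\ge(1-\theta)(1-\mathbb E\gamma^\ell).$$
Thus $(T_\gamma-T_\ell)\mathbf 1\le\theta(\mathbf 1-T_\ell\mathbf 1)$. Since $T_\gamma\ge T_\ell$ and $V\le1$, the claim follows from (4) and (3).

(c) Let $\Psi(x)=\int_0^x\gamma^{\min(t,\hat\kappa)}dt$. This function is increasing and concave, with $\Psi(0)=0$. For $1\le j\le h$, the mean value theorem gives
$$|\gamma^{j-1}-\gamma^{\hat\kappa-1}|\le\frac{\lambda(h-1)}\gamma\gamma^{\min(j,\hat\kappa)}\le\frac{\lambda(h-1)}\gamma\big(\Psi(j)-\Psi(j-1)\big).$$
Sum over $j\le k$, and use
$$\mathbb E\Psi(k)\le\Psi(\kappa)\le\frac{\Psi(\hat\kappa)}{1-\eta}=\frac{1-\gamma^{\hat\kappa}}{\lambda(1-\eta)}.$$
This shows $|\tilde R-R|\le\frac{(h-1)\mathrm{RMAX}}{\gamma(1-\eta)}(1-\gamma^{\hat\kappa})$. Apply (3). □

### 3.4 Results: Matching Lower Bounds

Each instance below has one option per state, specified by its law of $(k,s')$. It can be realized on the same states by a semi-Markov option [8] that waits $k-1$ steps and then moves. For Markov options, insert corridor states. No option starts or ends in a corridor, so these states are not counted in $\mathcal S$.

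**The terms outside $B$.** Take a single state whose option pays $\mathrm{RMAX}$ at every step. Then $B=0$. As $\gamma\to1$,

$$\frac{V-V_\kappa}{\mathrm{VMAX}}=\frac{\mathbb E\gamma^k-\gamma^\kappa}{1-\gamma^\kappa}\sim\frac{\lambda\rho}2,\qquad\frac{V_\kappa-V_{\hat\kappa}}{\mathrm{VMAX}}\to1-\frac\kappa{\hat\kappa}.$$

So the constant $1/2$ in (9) is optimal. Taking $\hat\kappa=(1\pm\eta)\kappa$ shows that both estimation terms are optimal too.

This example also explains why we do not keep the estimation term $\gamma^\kappa(1-\gamma^\varepsilon)|\mathcal S|$ of [1, Lemma 4.5], which vanishes as $\gamma\to1$. If $k$ is uniform on $\{1,2\}$ and $m$ is odd, then $\hat\kappa>\kappa$ with probability $1/2$. That lemma therefore fails for $\delta<1/2$ and $\gamma$ close to one.

**Theorem 3.9** (The constants in $B$ are optimal). *Fix $\epsilon>0$ and $\rho_0>0$. In each case below, for all $\gamma$ close enough to one, there is an instance with $\rho\le\rho_0$ and a state at which $(V_\kappa-V)/\mathrm{VMAX}$ is at least:*

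*(a) $(1-\epsilon)\frac{\sqrt\pi}4\sqrt{\lambda\rho_0}$, with all lengths at most $1/(1-\gamma)$;*

*(b) $(1-\epsilon)\sqrt{\lambda\rho_0/8}$, with lengths in $\{1,h\}$, for any fixed $h$ with $(\sqrt h-1)^2\ge\rho_0$;*

*(c) $(1-\epsilon)\lambda(h-1)n/4$, with $n$ states and lengths in $\{1,h\}$, for any fixed $n,h\ge2$.*

*The same statements hold for $(V-V_\kappa)/\mathrm{VMAX}$. In (a), the two signs occur in two instances with identical $P$, $\kappa$ and $R$. Hence no estimate based on $(P,\kappa,R)$ improves the constant $\sqrt\pi/4$.*

*Proof.* By Lemma 3.5, reflecting the rewards turns an overestimate into an underestimate that is at least as large. It remains to construct the overestimates and the pair in (a).

**Case (a).** As $a\downarrow0$,
$$\frac12(1-e^{-a})\sum_{n\ge0}e^{-an}\sqrt{an}\ \longrightarrow\ \frac12\int_0^\infty e^{-t}\sqrt t\,dt=\frac{\sqrt\pi}4.$$
Fix $a\in(0,1)$ and $N$ so that the same expression, summed over $n<N$, has a value $C>(1-\epsilon)\sqrt\pi/4$.

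We use a martingale with $|z_n|=\sqrt n$, a special case of Gilat's construction [12]. Start at $z_0=0$, and let $z_{n+1}=\pm\sqrt{n+1}$ with probabilities $\frac12(1\pm z_n/\sqrt{n+1})$. Each increment has conditional mean $0$ and conditional variance $1$. The states are the pairs $(n,z_n)$ with $n\le N$. The last layer has one-step self-loops with no reward.

Put
$$K=\lceil a/\lambda\rceil,\qquad\sigma=\sqrt{\rho_0K-1/4},\qquad K_0=\lfloor K-2\sigma\sqrt N\rfloor.$$
In instance $\pm$, the length of a transition is $K\pm\sigma(z_{n+1}-z_n)$, rounded at random to an adjacent integer without changing its mean. Each such length has mean $K$ and variance at most $\sigma^2+1/4=\rho_0K$. It is at least $K_0$ and equals $(1+o(1))K$, so it lies in $[1,1/(1-\gamma)]$ for small $\lambda$.

When $z_n>0$ and $n<N$, the option pays $\mathrm{RMAX}$ during its first $K_0$ steps. No other reward is paid. The two instances thus share $P$, $\kappa$ and $R$.

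After $n\le N$ options, the elapsed time is $nK\pm\sigma z_n+e_n$, where $|e_n|\le N$. We have $\lambda\sigma\sim\sqrt{a\lambda\rho_0}$, and both $\gamma^K$ and $\gamma^{K_0}$ tend to $e^{-a}$. Also $\Pr(z_n>0)=1/2$ for $n\ge1$. Therefore, at the start state,

$$V_\kappa-V^\pm=(1-\gamma^{K_0})\sum_{n<N}\gamma^{nK}\,\mathbb E\big[(1-\gamma^{\pm\sigma z_n+e_n})\mathbf 1\{z_n>0\}\big]=\pm(C+o(1))\sqrt{\lambda\rho_0}.$$

**Case (b).** A law on $\{1,h\}$ with mean $\kappa$ has variance-to-mean ratio $(\kappa-1)(h-\kappa)/\kappa$. Choose $\kappa\in(1,\sqrt h]$ to make this ratio $\rho_0$.

Draw lengths independently from this law. Let the state be $(n,M_n)$, where $M_n$ is the elapsed time after $n$ options minus $n\kappa$. End with zero-reward self-loops at layer $N=\lceil t_0/(\lambda\kappa)\rceil$, for a fixed $t_0$. Before that layer, an option pays $\mathrm{RMAX}$ per step exactly when $M_n>0$. Then

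$$V_\kappa-V=(1-\mathbb E\gamma^k)\sum_{n<N}e^{-\lambda\kappa n}\,\mathbb E\big[1-e^{-\lambda M_n^+}\big].$$

Here $1-\mathbb E\gamma^k\sim\lambda\kappa$. Since $\mathbb EM_n^2=\rho_0\kappa n$, the last expectation equals $\lambda\mathbb EM_n^++O(\lambda)$, uniformly in $n<N$. The central limit theorem and uniform integrability give $\mathbb EM_n^+\sim\sqrt{\rho_0\kappa n/(2\pi)}$. Passing to the limit in the Riemann sum,

$$\frac{V_\kappa-V}{\sqrt{\lambda\rho_0}}\longrightarrow\int_0^{t_0}e^{-t}\sqrt{\frac t{2\pi}}\,dt.$$

The integral tends to $1/\sqrt8$ as $t_0\to\infty$, so a large $t_0$ suffices.

**Case (c).** Take states $1,\dots,n$ and small numbers $p,q>0$.

- State $1$ moves up with probability $p$, taking $h$ steps. Otherwise it stays, taking one step.
- An interior state moves up with probability $q$, taking $h$ steps. It moves down with probability $q$ and otherwise stays, taking one step in either case.
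- State $n$ moves down with probability $hp$, taking one step. Otherwise it stays, taking $h$ steps.

Only the option at $n$ pays, at rate $\mathrm{RMAX}$ per step. We have $\rho\le(h-1)^2\max(q,hp)$. Fix $q\le1/2$ with $(h-1)^2q\le\rho_0$, and keep $hp\le q$. We let $\lambda\to0$ first and $p\to0$ afterwards. The symbol $O(1)$ refers to the second limit.

Let $\mu(1)=1/p$, let $\mu(n)=1/(hp)$, and let $\mu(i)=1/q$ at interior states. This measure sends unit flow across each edge in each direction, so it is invariant for $P$. Put $t_i=\mu(i)\kappa(i)$ and $\tau=\sum_it_i$. Then $t_1$ and $t_n$ equal $1/p+O(1)$, and every other $t_i$ is $O(1)$.

The value $V$ is a rational function of $\gamma$ that is bounded on $(0,1)$. It therefore has an expansion $V=v+\lambda b+O(\lambda^2)$. Substitute this into
$$V(i)=\mathbf 1\{i=n\}(1-\mathbb E_i\gamma^k)+\mathbb E_i[\gamma^kV(s')].$$
The terms of order zero give $v=Pv$, so $v$ is constant. The terms of order one give

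$$b(i)-(Pb)(i)=(\mathbf 1\{i=n\}-v)\,\kappa(i).\tag{10}$$

In particular $|b-Pb|\le h$. Multiply (10) by $\mu(i)$. Summing over all states gives $v=t_n/\tau=1/2+O(p)$. Summing over the first $i<n$ states gives

$$b(i+1)-b(i)=v\,(t_1+\dots+t_i)=\frac1{2p}+O(1).$$

Next let $\Delta=(T_\kappa-T_\gamma)V$, so that $\Delta(i)=\mathbb E_i[(\gamma^{\kappa(i)}-\gamma^k)V(s')]$. Expanding in $\lambda$ gives $\Delta=\lambda^2\xi+O(\lambda^3)$, where

$$\xi(i)=\mathrm{Cov}_i(k,b(s'))-\tfrac v2\mathrm{Var}_i(k).$$

From the transition rules,
$$\mu(i)\,\mathrm{Cov}_i(k,b(s'))=\begin{cases}(h-1)\big(b(i+1)-(Pb)(i)\big),&i<n,\\(h-1)\big((Pb)(n)-b(n-1)\big),&i=n.\end{cases}$$
Also $\mu(i)\mathrm{Var}_i(k)\le(h-1)^2$. Hence $\mu(i)\xi(i)=(h-1)/(2p)+O(1)$ at every state.

The error $D=V_\kappa-V$ satisfies $D=\Delta+T_\kappa D$, so $D=O(\lambda)$. Every limit point of $D/\lambda$ is fixed by $P$, and is therefore a constant $d$. Invariance of $\mu$ gives
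$$\sum_i\mu(i)(1-\gamma^{\kappa(i)})(PD)(i)=\sum_i\mu(i)\Delta(i).$$
Divide by $\lambda^2$ and pass to the limit:

$$d=\frac1\tau\sum_i\mu(i)\xi(i)=\frac{n(h-1)/(2p)+O(1)}{2/p+O(1)}.$$

For small $p$, this exceeds $(1-\epsilon)(h-1)n/4$. □

Case (b) settles the worst case under the bounded-length assumption of [1]. Combining it with (5) and (9), for fixed $h\ge2$ and $\gamma\to1$,

$$\sup_{\text{instances with }k\le h}\|V-V_\kappa\|_\infty\ \sim\ \frac{(\sqrt h-1)\,\mathrm{RMAX}}{\sqrt{8(1-\gamma)}}.$$

Theorem 3.9 treats each regime separately, in the limit $\gamma\to1$. The last theorem lets all parameters vary together. There we determine the worst case only up to an absolute constant.

**Theorem 3.10** (The order is optimal for every method). *Let $n\ge3$, $h\ge2$, $\lambda\le1$ and $\lambda\le\rho_0\le h-1$. Put*
$$\mathcal E=\min\Big\{1,\ \sqrt{\lambda\rho_0},\ \frac{\lambda(h-1)n}4\Big\}\,\mathrm{VMAX}.$$
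*Every instance with $|\mathcal S|\le n$, $k\le h$ and $\rho\le\rho_0$ satisfies $|V-V_\kappa|\le2\mathcal E$.*

*This class contains two goal-reaching instances with the same $P$, the same $R$, and the same law of $k$ at each state, whose values differ by at least $\mathcal E/36$. Any estimate based on these data errs by at least $\mathcal E/72$ on one of them.*

*Proof.* For the upper bound, the error is always at most $1$. If $\lambda\rho_0\le1$, then (1) bounds it by $(\sqrt\pi/4+1/2)\sqrt{\lambda\rho_0}\le\sqrt{\lambda\rho_0}$. By (1) and (5), it is also at most $\lambda(h-1)(n+2)/4\le2\lambda(h-1)n/4$.

For the lower bound, put $L_0=\lfloor(n-1)/2\rfloor\ge n/4$ and

$$x=\min\Big\{\frac1\lambda,\sqrt{\frac{\rho_0}\lambda},(h-1)L_0\Big\},\qquad j=\min\{h-1,\lfloor x\rfloor\},\qquad L=\Big\lfloor\frac xj\Big\rfloor,\qquad p=\frac{\lambda L^2}2.$$

Then $x\ge1$, $\lambda x\ge\mathcal E$, and $x/2\le jL\le x$. In particular $pj^2\le\rho_0/2$.

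Either $j=h-1$ or $L=1$, and in both cases $L\le L_0$. In the first case $pj\le\rho_0/(2j)\le1/2$. In the second, $pj=\lambda j/2\le1/2$.

Consider a walk on $\{-L,\dots,L\}$ started at $0$. Both ends absorb, and $L$ is the goal. From an interior state the walk moves left or right with probability $p$ each, and otherwise stays. In instance $+$, rightward moves take $1+j$ steps. In instance $-$, leftward moves do. All other transitions take one step.

The two instances share $P$, $R$ and the law of $k$. At interior states, $\mathrm{Var}(k)\le pj^2\le\rho_0$ and $1\le\kappa=1+pj\le3/2$. So both lie in the class.

A path to the goal makes exactly $L$ more rightward moves than leftward moves. Hence $V^+(0)=\gamma^{jL}V^-(0)$.

The mean number of options before absorption is $L^2/(2p)=1/\lambda$. By Wald's identity, the mean elapsed time is at most $3/(2\lambda)$. In instance $-$, each path to the goal is quicker than its equally likely mirror image. So the same bound holds conditional on reaching the goal, an event of probability $1/2$. Jensen's inequality gives $V^-(0)\ge\frac12e^{-3/2}$.

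Since $\lambda jL\le1$, we have $1-e^{-\lambda jL}\ge\lambda jL/2\ge\lambda x/4$. Therefore

$$V^-(0)-V^+(0)\ge\frac{e^{-3/2}}8\,\lambda x\ge\frac{\mathcal E}{36}.\qquad\square$$

## 4 Taxi Example

Consider a taxi with rewards in $[0,\mathrm{RMAX}]$. Each navigation option follows a shortest path to a landmark, and pickups and drop-offs take one step. Every move fails independently with probability $f$, leaving the taxi in place.

A drive over distance $d$ has mean length $d/(1-f)$ and variance $df/(1-f)^2$. Thus $\rho=f/(1-f)$ on every map. Lengths are unbounded here, so no finite $h$ exists, but Theorem 3.7 still applies. Take $f=0.2$ and $\gamma=0.99$.

- If nothing else changes during a drive, each option has a single endpoint. Then $B=0$, and $0\le V-V_\kappa\le0.0013\,\mathrm{VMAX}$.
- If passengers appear at random during a drive, the endpoint carries information about the length. The first entry of $B$ gives $|V-V_\kappa|\le0.024\,\mathrm{VMAX}$.

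Both bounds hold for every policy, map size and number of passengers.

## References

[1] John Winder and David Abel. Brainstorm: Abstraction, hierarchies, and horizons. Manuscript, August 2018.

Theorem 4.6 there is the result improved here.

[2] David Abel, John Winder, Marie desJardins, and Michael Littman. The expected-length model of options. In *IJCAI*, pages 1951–1958, 2019.

The closest published work.

[3] Sam Lobel and Ronald Parr. An optimal tightness bound for the simulation lemma. In *Reinforcement Learning Conference*, 2024. arXiv:2406.16249.

[4] Vivienne Huiling Wang, Tinghuai Wang, and Joni Pajarinen. Learning multi-timescale abstractions for hierarchical combinatorial planning. arXiv:2605.17058, 2026.

[5] Colm A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120, 1993.

[6] Eilon Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 16:831–845, 2003.

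Uses the Freidlin–Wentzell tree formulas to control relative perturbations, the method behind Lemma 3.4.

[7] Krishnendu Chatterjee. Robustness of structurally equivalent concurrent parity games. In *FoSSaCS*, 2012. arXiv:1107.2009.

[8] Richard S. Sutton, Doina Precup, and Satinder Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112:181–211, 1999.

Defines Markov and semi-Markov options and their multi-time models.

[9] Nick Gravin, Yuval Peres, and Balasubramanian Sivan. Towards optimal algorithms for prediction with expert advice. In *SODA*, 2016. arXiv:1409.3040.

The constant $1/\sqrt8$ appears there in the regret for two experts.

[10] Nadejda Drenska and Robert V. Kohn. Prediction with expert advice: A PDE perspective. *Journal of Nonlinear Science*, 30:137–173, 2020.

[11] Jim Pitman and Wenpin Tang. Tree formulas, mean first passage times and Kemeny's constant of a Markov chain. *Bernoulli*, 24, 2018. arXiv:1603.09017.

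States and proves the classical formula (7).

[12] David Gilat. Every nonnegative submartingale is the absolute value of a martingale. *Annals of Probability*, 5:475–481, 1977.
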